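# The Communication Load of MapReduce with Random One-Bit Reduce Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded MapReduce lowers shuffle traffic by mapping each subfile at several servers. Its optimality has been proved under the rule that a reducer recovers every intermediate value of its key. A job, however, asks only for the value of the Reduce function, which may be a single bit. We prove a converse without this rule. Fix $Q$ keys and $K$ servers, and let each server map at most a fraction $r$ of the $N$ subfiles. For almost all one-bit Reduce functions, as the data size grows, every interactive randomized protocol must send the equivalent of $\big(\frac{Q(1-r)}{1+rQ}-o(1)\big)N$ intermediate values, even to guess the parity of the outputs with constant advantage. For integer $rQ$, this is the exact asymptotic load when $K\ge Q+\lceil 1/r\rceil$, and it shows that Coded MapReduce is optimal within a factor $1+\frac1{rK}$ when $K=Q$. For every fixed number of keys, we also show that on balanced placements the Coded MapReduce load is asymptotically optimal among protocols whose messages are linear apart from a sublinear number of bits.

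## I. Introduction

A MapReduce job [1] turns each of $N$ subfiles into one intermediate value for each of $Q$ keys. It then applies a Reduce function to the $N$ values of each key. Since these values are produced on different servers, the servers must communicate before they can reduce.

Li, Maddah-Ali and Avestimehr [2] showed that redundant mapping makes this communication much cheaper. If each subfile is mapped at $rK$ of the $K$ servers, their Coded MapReduce scheme, which builds on coded caching [3], has load
$$L_{\rm CMR}(r)=\frac{QN}{K}\Big(\frac1r-1\Big),$$
up to $o(N)$, in units of one intermediate value. They proved this optimal within a factor $3+\sqrt5$, and the gap was closed in [4]. The optimal load with additional helper servers was found in [5], and a general form of these converses appears in [6].

All these converses concern delivery: some server must reconstruct all $N$ values of each key (see equation (3) of [4]). The job imposes no such requirement. When the Reduce function is a sum, combining values before sending them gives a load that does not grow with $N$ [1], [7]. The converses therefore leave open whether *every* job with short outputs has a tailored protocol that beats Coded MapReduce.

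In this paper we bound the communication needed to compute the outputs. Protocols may be interactive, randomized, nonlinear and designed for the given Reduce functions. For fixed $K$ and $Q$, large data and almost all one-bit Reduce functions, we show that the load is at least
$$\Big(\frac{Q(1-r)}{1+rQ}-o(1)\Big)N.$$
For integer $rQ$ and $K\ge Q+\lceil1/r\rceil$, the delivery scheme of [5] meets this bound. In that range, computing one bit per key costs asymptotically as much as delivering all the data. For $K=Q$ the bound is within a factor $1+\frac1{rK}$ of $L_{\rm CMR}$. For $Q\gg K$ it falls well below $L_{\rm CMR}$, and there we prove a matching converse only for nearly linear protocols on balanced placements.

The problem belongs to multiparty communication complexity. Mapping each subfile at $K-1$ servers gives the number-on-the-forehead model [8], in which Aharoni and Kushilevitz [9] used XORs of messages to save communication across instances. The standard lower bounds for many instances [10], [11] lose a factor exponential in the number of players. Nor can one simply argue that computing an output reveals its input. The values of other keys can serve as randomness for secure computation [12], an obstacle discussed in [13]. The folklore counting argument handles a single random function, but it fails once a server sees as many bits as one Reduce function reads. We know of no earlier converse that matches the coded loads for one-bit outputs.

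Our proof cuts the inputs consistent with a transcript into pieces on which counting works again. Restricting before counting is similar in spirit to the argument of Katz and Trevisan [14] for locally decodable codes. We use random binning [15], a pointwise form of the submodularity of entropy [16], and Edmonds' greedy theorem [17]. The main new ingredient is a convex program that chooses the binning rates. Its logarithmic objective resembles that of Eisenberg and Gale [18].

Section II states the problem and Section III gives an example. Section IV presents the results, which are proved in Sections V and VI. Section VII concludes.

## II. Problem Statement

Subfile $n$ yields a value $v_{qn}\in\mathbb F_2^F$ for each key $q\in[Q]=\{1,\dots,Q\}$. We take the subfile to consist of exactly these values, so access to a raw subfile gives nothing more. Put $m=NF$ and $v_q=(v_{q1},\dots,v_{qN})\in\mathbb F_2^m$. The input $v=(v_1,\dots,v_Q)$ is uniform on $\mathcal V=\mathbb F_2^{Qm}$.

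A job is a tuple $h=(h_1,\dots,h_Q)$ of Reduce functions $h_q:\mathbb F_2^m\to\{-1,1\}$, known to all servers. The parity of its outputs is
$$H(v)=\prod_{q=1}^Q h_q(v_q).$$

### Step 1: Map Tasks

A *placement* specifies the set $\mathcal M_k\subseteq[N]$ of subfiles mapped at Server $k$. It is an *$r$-placement* if $|\mathcal M_k|\le rN$ for all $k$. The *view* of Server $k$ is $\pi_k(v)=(v_{qn}:q\in[Q],\,n\in\mathcal M_k)$.

### Step 2: Communication and Reduce Tasks

**Definition 1 (Protocol).** The servers share a random string. At each step, this string and the bits sent so far determine whether the protocol stops and, if not, which server speaks. The speaker multicasts one bit, which is an arbitrary function of its view, the earlier bits and the random string. At the end, for each $q$, a server determined by the transcript and the random string outputs a guess of $h_q(v_q)$. The *load* is the maximum number of bits sent, divided by $F$. □

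Let $L_h^*(r)$ be the least load, over all $r$-placements, of a protocol whose outputs are all correct with probability at least $2/3$. Both the placement and the protocol may depend on $h$.

Following [10], a *cylinder intersection* is a set of the form
$$C=\{v\in\mathcal V:\pi_k(v)\in S_k\text{ for all }k\}.$$
For a fixed random string, the inputs that produce a given transcript form a cylinder intersection. Indeed, $S_k$ consists of the views on which Server $k$ would send the bits attributed to it.

Throughout, $K,Q,r,\epsilon$ are fixed and $m\to\infty$. Constants in $O(\cdot)$ depend only on the fixed parameters, and $\log$ has base 2. *Almost all $h$* means all but a fraction $\exp(-2^{cm})$ of the jobs, for some constant $c>0$ and all large $m$.

## III. A Motivating Example

This section is informal and is not used in the proofs. Take $K=Q=4$ and $r=\frac12$, as in the example of [2]. Coded MapReduce sends $m$ bits. With two helper servers, $\frac23m$ bits suffice [5].

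First freeze Keys 2, 3 and 4. Each server then has $2^{m/2}$ possible views, so $4\cdot2^{m/2}$ bits describe a cylinder intersection. By a union bound, a random $h_1$ is constant on no cylinder intersection with more than $5\cdot 2^{m/2}$ points. An error-free protocol therefore needs about $m/2$ bits. If we unfreeze a second key, the descriptions become longer than the truth table of $h_1$, and the count gives nothing.

Now suppose that a transcript imposes $\alpha m$ evenly spread constraints on the whole input. Leave Key 1 free, and fix hashes of the other keys until only $\alpha m$ of their bits remain free. About $2^m$ inputs survive, and $v_1$ determines each of them. A server sees only $(1+\alpha)m/2$ free bits. For $\alpha<1$, the surviving set thus has a description much shorter than its size, and counting applies again.

An actual transcript may concentrate its constraints on certain keys or subfiles, and may do so differently at different inputs. The proof must choose the free key and the hash lengths accordingly. It succeeds for all $\alpha<\frac23$.

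## IV. Main Results

Define
$$\tau=\tau(r)=\frac{Q(1-r)}{1+rQ}.$$

**Theorem 1.** *Fix $K$, $Q$, $r\in(0,1)$ and $\epsilon>0$. For almost all $h$, the following holds for every $r$-placement and every protocol of load at most $(\tau-\epsilon)N$. The product of the outputs equals $H(v)$ with probability at most $\frac12+o(1)$. In particular,*
$$L_h^*(r)\ge\Big(\frac{Q(1-r)}{1+rQ}-\epsilon\Big)N.$$

Known delivery schemes give the following consequence.

**Corollary 1.** *Let $Q\le K$ and $t=rQ\in\{1,\dots,Q-1\}$, and let $N$ be a multiple of $t\lceil1/r\rceil\binom Qt$. For every fixed $\epsilon>0$ and almost all $h$,*
$$\frac{Q-t}{t+1}-\epsilon\ \le\ \frac{L_h^*(r)}N\ \le\ \begin{cases}\dfrac{Q-t}{t+1}&\text{if }K\ge Q+\lceil1/r\rceil,\\[2mm]\dfrac{Q-t}{t}&\text{otherwise.}\end{cases}$$

*Proof.* The lower bound is Theorem 1. For the upper bounds, split the subfiles into equal batches indexed by the $t$-subsets of $[Q]$. Server $q$ maps the batches whose index contains $q$, and reduces Key $q$. For a $(t+1)$-subset $S$ and $q\in S$, let $V_{S,q}$ consist of the values of Key $q$ in batch $S\setminus\{q\}$. Every server in $S\setminus\{q\}$ knows $V_{S,q}$.

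The scheme of [2] divides $V_{S,q}$ equally among these $t$ servers, and each server in $S$ sends the XOR of its $t$ segments. The load is $\binom Q{t+1}\frac{t+1}{t}N/\binom Qt=\frac{Q-t}tN$.

The scheme of [5] cuts each batch into $\lceil1/r\rceil$ equal parts. Helper $j$ maps part $j$ of every batch. For each $S$, it sends the XOR over $q\in S$ of part $j$ of $V_{S,q}$. The load is $\binom Q{t+1}N/\binom Qt=\frac{Q-t}{t+1}N$.

In both schemes Server $q$ cancels the terms it knows and recovers $v_q$. ∎

**Remark 1.** For $Q=K$ we have $\tau N=\frac{rK}{rK+1}L_{\rm CMR}(r)$. This bound also covers the random Map executions of [2]. There each server finishes at most $(r+\epsilon)N$ subfiles with probability tending to 1 as $N\to\infty$. Since Theorem 1 holds for all placements at once and $\tau$ is continuous, the average load obeys the same asymptotic bound. □

When the values are long, the Map phase need not be scheduled in advance.

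**Corollary 2.** *Suppose that each server may read subfiles at any time, choosing them from everything it has seen, and reads at most $rN$ in total. The conclusion of Theorem 1 about $H(v)$ holds for all such protocols of load at most $(\tau-\epsilon-K/F)N$.*

Our second theorem is tight for every number of keys, but restricts the protocol. Call a transmitted bit *linear* if the function of the sender's view that produces it is $\mathbb F_2$-linear. This function may depend on the earlier bits and the random string. A family of protocols is *nearly linear* if each execution contains only $o(m)$ other bits. This permits adaptive linear coding interleaved with arbitrary combiners whose total output is short.

Call a placement *balanced* if each subfile is mapped at exactly $rK$ servers and $|\mathcal M_k|\le(r+o(1))N$ for all $k$. The placements of [2] are balanced with high probability.

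**Theorem 2.** *Fix $K$, $Q$, $rK\in\{1,\dots,K-1\}$ and $\epsilon>0$. For almost all $h$, the following holds for every balanced placement and every nearly linear protocol of load at most $L_{\rm CMR}(r)-\epsilon N$. The product of the outputs equals $H(v)$ with probability at most $\frac12+o(1)$.*

## V. Lower Bound for General Protocols

Put $\gamma=(\log m)/m$. We prove the following statement.

**Proposition 1.** *Fix $0<\epsilon<1$. For almost all $h$, every $r$-placement and every cylinder intersection $C$ with $|C|\ge2^{-(\tau-2\epsilon)m}|\mathcal V|$ satisfy*
$$\Big|\sum_{v\in C}H(v)\Big|\le O(\sqrt\gamma)\,|C|.$$

*Proof of Theorem 1 and Corollary 2.* We may assume $\epsilon<1$. Fix the random string and append the $Q$ outputs to the transcript. This partitions $\mathcal V$ into at most $2^{(\tau-\epsilon)m+Q}$ cylinder intersections, and the outputs are constant on each. The success probability is at most
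$$\frac12+\frac1{2|\mathcal V|}\sum_C\Big|\sum_{v\in C}H(v)\Big|.\tag{1}$$
The parts of density below $2^{-(\tau-2\epsilon/3)m}$ have total density at most $2^{Q-\epsilon m/3}$. Proposition 1, with $\epsilon/3$ in place of $\epsilon$, handles the others.

For Corollary 2, refine the partition by the sets $\mathcal M_1,\dots,\mathcal M_K$ of subfiles read. This multiplies the number of parts by at most $2^{KN}=2^{Km/F}$. Run Server $k$ against a fixed transcript. Whether it reads exactly $\mathcal M_k$ and sends the bits attributed to it depends only on the subfiles in $\mathcal M_k$. Each part is therefore a cylinder intersection for its own $r$-placement, and the same argument applies. ∎

### A. Counting Thick Sets

Fix a constant $\sigma>0$ and put $d=2^{2\sigma m}$. For a given placement, a *cell* is the intersection of an affine subspace of $\mathcal V$ with a cylinder intersection. A *$k$-class* of a set consists of all its points that share one value of $\pi_k$. A nonempty cell is *thick* if, for every $k$, each of its nonempty $k$-classes has at least $d$ points.

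Given a cell $X$, repeatedly delete a nonempty class of the current set that has fewer than $d$ points. What remains is the *core* of $X$. Deleting a class leaves a cell, so the core is empty or thick. Each view of each server is deleted at most once. Hence every $S\subseteq X$ satisfies
$$|S\setminus\operatorname{core}(X)|\le d\sum_k|\pi_k(S)|.\tag{2}$$

**Lemma 1.** *For each placement and each thick cell $B$, let $O(1)$ pairs $(q,\omega)$ be given independently of $h$. Suppose that each $\omega:B\to[0,1]$ satisfies*
$$\sum_{v\in B:\,v_q=z}\omega(v)\le2^{\sigma m}\quad\text{for all }z\in\mathbb F_2^m.$$
*Then, for almost all $h$, all these pairs satisfy $\big|\sum_{v\in B}\omega(v)H(v)\big|\le|B|/m$.*

*Proof.* Let $B$ be thick, with $b\ge d$ points and defining subspace $U$. Then
$$B=\{v\in U:\pi_k(v)\in\pi_k(B)\text{ for all }k\},\qquad|\pi_k(B)|\le b/d.$$
The number of choices of the placement, of $U$ and of these projections is at most
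$$2^{KN}\cdot2^{Qm(Qm+1)}\cdot2^{KQmb/d}=2^{O(m^2b/d)}.$$

Fix a pair $(q,\omega)$. Choose $h$ uniformly and condition on all its functions except $h_q$. The sum becomes $\sum_zc_zh_q(z)$, where $|c_z|\le2^{\sigma m}$ and $\sum_z|c_z|\le b$. By Hoeffding's inequality, its absolute value exceeds $b/m$ with probability at most
$$2\exp\big(-b/(2m^22^{\sigma m})\big).$$
Since $d=2^{2\sigma m}$, a union bound over all choices and all $b\ge d$ gives failure probability at most $\exp(-2^{\sigma m/2})$ for large $m$. ∎

For the rest of this section set $\sigma=\epsilon/(10Q)$.

### B. Choosing What to Leave Free

Fix an $r$-placement. For $A\subseteq[K]$, let $s_A$ be the fraction of subfiles mapped at exactly the servers in $A$. Thus $\sum_As_A=1$ and $\sum_{A\ni k}s_A\le r$ for every $k$.

The values of Key $q$ in these subfiles form a *block* $e=(q,A)$ of $s_em$ bits, where $s_e=s_A$. Let $E=[Q]\times2^{[K]}$ be the set of blocks. Let $E^q$ be the set of blocks of Key $q$, and let $E_k=\{(q,A):k\notin A\}$ be the set of blocks hidden from Server $k$.

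For $y\in\mathbb R^E$ write $y(J)=\sum_{e\in J}y_e$ and $y_A=\sum_qy_{(q,A)}$. Let $y^{[q]}$ be the vector that equals $s$ on $E^q$ and $y$ elsewhere.

A *profile* is a function $D:2^E\to[0,2Q]$ with $D(\emptyset)=0$. Its polytope is
$$P(D)=\{y\ge0:y(J)\le D(J)\text{ for all }J\subseteq E\}.$$
A nondecreasing submodular profile is a *polymatroid*. For a polymatroid $D$ and positive weights $c_e$, Edmonds' theorem [17] states that
$$\max_{y\in P(D)}\sum_ec_ey_e=\int_0^\infty D(\{e:c_e\ge\xi\})\,d\xi.$$
We also have $\sum_ec_ey_e=\int_0^\infty y(\{e:c_e\ge\xi\})\,d\xi$. Hence every maximizer satisfies $y(\Lambda)=D(\Lambda)$ on every upper level set $\Lambda$ of $c$.

Set $\kappa=\epsilon/(16Q^3)$. For a probability vector $w$ on $[K]$, define
$$\psi_A(w)=\frac1Q+\sum_{k\in A}w_k\in\Big[\frac1Q,2\Big],$$
$$\Psi(y,w)=\sum_A(y_A+s_A)\ln\frac{\psi_A(w)}3+\frac\kappa2\big(\|y\|_2^2-\|w\|_2^2\big),\qquad\Phi(y)=\max_w\Psi(y,w).$$
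For $y\ge0$, the function $\Psi(y,\cdot)$ is $\kappa$-strongly concave, so it has a unique maximizer $w(y)$. Put $u_A(y)=1/\psi_A(w(y))$. The function $\Phi$ is $\kappa$-strongly convex. Let $y(D)$ be its unique minimizer on $P(D)$.

**Lemma 2.** *The map $y\mapsto w(y)$ is $O(1)$-Lipschitz on $y\ge0$. If two profiles satisfy $\|D-D'\|_\infty\le\eta$, then $\|y(D)-y(D')\|_2=O(\sqrt\eta)$.*

*Proof.* Let $w=w(y)$ and $w'=w(y')$. Adding the strong concavity inequalities at these two maximizers gives
$$\kappa\|w-w'\|_2^2\le\sum_A(y_A-y'_A)\ln\frac{\psi_A(w)}{\psi_A(w')}=O\big(\|y-y'\|_2\|w-w'\|_2\big).$$

For the second claim, subtract $\eta$ from each coordinate of $y(D)$ and replace negative entries by 0. The resulting point $z$ lies in $P(D')$, and the same construction works with $D$ and $D'$ exchanged. Since $\Phi$ is $O(1)$-Lipschitz on $[0,2Q]^E$, the two minima differ by $O(\eta)$. Thus $\Phi(z)\le\Phi(y(D'))+O(\eta)$. Strong convexity gives $\|z-y(D')\|_2=O(\sqrt\eta)$, and the claim follows. ∎

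Define
$$\Gamma_q(y)=\sum_Au_A(y)\Big(y_{(q,A)}-\frac{y_A}Q\Big).$$
These functions sum to zero over $q$. For each $a\in[0,1]^E$ we can therefore fix a key $q(a)$ with $\Gamma_{q(a)}(a)\le0$. By Lemma 2, they are $O(1)$-Lipschitz on $[0,2Q]^E$. Choose a constant $\beta>0$, independent of the placement, such that $1/\beta$ is an integer, $3\beta|E|\le\sigma/2$, and
$$\Gamma_{q(a)}(y)\le\epsilon/8\quad\text{whenever }y\ge0\text{ and }\|y-a\|_\infty\le2\beta.\tag{3}$$

The next lemma is the source of the threshold $\tau$. It will show that leaving $y^{[q]}_em$ bits free in each block $e$ keeps every server uncertain.

**Lemma 3.** *Let $D$ be a polymatroid with $D(E)\le\tau-\epsilon$, and let $y=y(D)$. Let $a\in[0,1]^E$ satisfy $\|y-a\|_\infty\le2\beta$, and put $q=q(a)$. Then for every server $k$ there is a set $J\subseteq E_k$ with*
$$y^{[q]}(J)-D(J)\ge5\sigma.$$

*Proof.* Write $w=w(y)$ and $u_A=u_A(y)$. The derivative of $\Psi(y,\cdot)$ at $w$, towards the $k$th vertex of the simplex, is nonpositive. Therefore
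$$\sum_A(y_A+s_A)\,u_A\Big(\frac1Q+\mathbf 1_{k\in A}\Big)\le y(E)+1+\kappa.\tag{4}$$
The placement satisfies $\sum_As_A\psi_A(w)\le r+1/Q$. Jensen's inequality gives
$$\Big(1+\frac1Q\Big)\sum_As_Au_A\ge\frac{Q+1}{1+rQ}=\tau+1.\tag{5}$$
Subtracting (4) from (5) and using $y(E)\le\tau-\epsilon$, we obtain
$$\sum_{A\not\ni k}u_As_A-\sum_{A\ni k}u_Ay_A-\frac1Q\sum_Au_Ay_A\ge\epsilon-\kappa.\tag{6}$$

Put $g_e=y^{[q]}_e\mathbf 1_{e\in E_k}-y_e$, and write $u_e=u_A$ for $e=(q',A)$. By (6) and (3),
$$\sum_eu_eg_e=\sum_{A\not\ni k}u_A\big(s_A-y_{(q,A)}\big)-\sum_{A\ni k}u_Ay_A\ \ge\ \epsilon-\kappa-\Gamma_q(y)\ \ge\ \frac{3\epsilon}4.$$
Let $\tilde u_e=u_e\exp(-\kappa y_e)$. We have $y(E)\le Q$, $|g_e|\le Q$ and $|u_e-\tilde u_e|\le Q\kappa y_e$. Hence
$$\sum_e\tilde u_eg_e\ge\frac{3\epsilon}4-\kappa Q^3\ge\frac\epsilon2.\tag{7}$$

Because $w(y)$ is unique, Danskin's theorem allows us to differentiate $\Phi$ at $y$ with $w$ held fixed. This gives
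$$\frac{\partial\Phi}{\partial y_e}=-\ln(3\tilde u_e).$$
Moreover, $Q\ge\tilde u_e\ge\frac12\exp(-\frac1{16})>\frac13$. First-order optimality shows that $y$ maximizes over $P(D)$ the linear function with positive weights $\ln(3\tilde u_e)$. By Edmonds' theorem, $y(\Lambda)=D(\Lambda)$ for every upper level set $\Lambda$ of $\tilde u$.

The left side of (7) equals $\int_0^Qg(\{e:\tilde u_e\ge\xi\})\,d\xi$. Some level set $\Lambda$ therefore has $g(\Lambda)\ge\epsilon/(2Q)=5\sigma$. For $J=\Lambda\cap E_k$, monotonicity gives
$$y^{[q]}(J)-D(J)\ge y^{[q]}(J)-D(\Lambda)=y^{[q]}(J)-y(\Lambda)=g(\Lambda)\ge5\sigma.\qquad∎$$

### C. Profiles of Inputs

For $v\in X\subseteq\mathcal V$ and $J\subseteq E$, the *fiber* $X_J(v)$ consists of the points of $X$ that agree with $v$ on all blocks outside $J$. In particular, $X_{E_k}(v)$ is the $k$-class of $v$.

Let $C$ be as in Proposition 1. Call a subset of $C$ *negligible* if it has $O(|C|/m)$ points. The profile of $v\in C$ is
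$$D_v(J)=s(J)-\frac1m\log|C_J(v)|.$$
It satisfies $0\le D_v(J)\le s(J)$ and $D_v(E)\le\tau-2\epsilon$. We use the following elementary fact twice.

(P) If a set $Y$ is split into at most $M$ parts, the parts smaller than $|Y|/(mM)$ contain at most $|Y|/m$ points in total.

**Lemma 4.** *For all $v\in C$ outside a negligible set, there is a polymatroid $D'_v$ with $\|D'_v-D_v\|_\infty=O(\gamma)$.*

*Proof.* For $I\subseteq J$, each $J$-fiber splits into at most $2^{ms(J\setminus I)}$ $I$-fibers. By (P), $D_v(I)\le D_v(J)+\gamma$ outside a negligible set.

For arbitrary $I$ and $J$, choose $v$ uniformly from a fixed $(I\cup J)$-fiber. Let $x$ and $x'$ be its restrictions to $J\setminus I$ and $I\setminus J$, and let $p$ denote their joint and marginal distributions. Then
$$\mathbb E\,\frac{|C_I(v)|\,|C_J(v)|}{|C_{I\cup J}(v)|\,|C_{I\cap J}(v)|}=\mathbb E\,\frac{p(x)p(x')}{p(x,x')}\le1.$$
By Markov's inequality, outside a negligible set,
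$$D_v(I\cup J)+D_v(I\cap J)\le D_v(I)+D_v(J)+\gamma.$$

There are $O(1)$ pairs $I,J$. Whenever all these inequalities hold, take
$$D'_v(J)=D_v(J)+\gamma|J|\big(2|E|-|J|\big).$$
The added term increases by at least $\gamma$ under strict inclusion. It also has submodular slack at least $2\gamma$ for incomparable sets. Thus $D'_v$ is a polymatroid. ∎

Let $0\le\lambda\le s$ be a vector for which every $\lambda_em$ is an integer. Define
$$\nu_v(J)=\max_{I\subseteq J}\big[\lambda(I)-D_v(I)\big].$$

**Lemma 5.** *The set $C$ has a partition into cells such that, for all $v$ outside a negligible set, the cell $X$ containing $v$ satisfies*
$$\Big|\frac1m\log|X_J(v)|-\nu_v(J)\Big|\le\gamma\quad\text{for all }J\subseteq E.\tag{8}$$

*Proof.* Hash each block $e$ to $(s_e-\lambda_e)m$ bits by an independent, uniformly random linear map. Partition $C$ by the hash values. The parts are cells.

A point that differs from $v$ on exactly the blocks of $I$ shares the cell of $v$ with probability $2^{-m(s(I)-\lambda(I))}$. There are at most $|C_I(v)|$ such points in $C$. Hence $\mathbb E|X_J(v)|\le2^{|E|}2^{m\nu_v(J)}$. By Markov's inequality, some choice of the maps gives all the upper bounds in (8) outside a negligible set.

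For any choice of the maps, each $I$-fiber of $C$ splits into at most $2^{m(s(I)-\lambda(I))}$ parts. By (P), outside a negligible set we have $|X_I(v)|\ge2^{m(\lambda(I)-D_v(I))}/m$ for all $I$. The lower bounds follow because $X_I(v)\subseteq X_J(v)$ for $I\subseteq J$. ∎

### D. Proof of Proposition 1

Different points of $C$ need different hash lengths, so we group them by $y(D_v)$. Lemma 1 applies only if this grouping can be read off from a thick cell alone. We show that it can, up to a small error, because a local minimum of a convex function is global.

**Step 1: The weights.** Let $G=\{0,\beta,2\beta,\dots,1\}^E$. For $a\in G$ put
$$\theta_a(y)=\prod_e\max\{0,\,1-|y_e-a_e|/\beta\}.$$
These $O(1)$ functions are $O(1)$-Lipschitz and sum to 1 on $[0,1]^E$.

For a placement and a point $a\in G$, let $q=q(a)$ and
$$\lambda_e=\begin{cases}s_e,&e\in E^q,\\ \min\{s_e,\ \lceil(a_e+\beta)m\rceil/m\},&e\notin E^q.\end{cases}$$
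For a thick cell $B$ and $v\in B$, define the profile
$$\hat D_v(J)=\max\Big\{0,\ \lambda(J)-\frac1m\log|B_J(v)|\Big\}.$$
Set $\omega(v)=\theta_a(y(\hat D_v))$ if at most $2^{\sigma m}$ points of $B$ share the value $v_q$, and set $\omega(v)=0$ otherwise.

The pair $(q,\omega)$ depends only on the placement, $a$ and $B$. Fix any $h$ for which the conclusion of Lemma 1 holds for all these pairs. Now fix an $r$-placement, a set $C$ as in the proposition, and $a\in G$. Partition $C$ by Lemma 5, using the vector $\lambda$ above.

**Step 2: The relevant points lie in the cores.** Let $S$ consist of the points $v\in C$ that satisfy the conclusions of Lemmas 4 and 5 and have $\theta_a(y(D_v))>0$.

Take $v\in S$ and put $y=y(D_v)$. Then $y\le s$ and $\|y-a\|_\infty<\beta$. It follows that $y^{[q]}\le\lambda$, and that $\lambda_e\le y_e+3\beta$ for $e\notin E^q$ and large $m$. Since $y\in P(D_v)$,
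$$\nu_v(E\setminus E^q)\le3\beta|E|\le\sigma/2.$$
By (8), at most $2^{\sigma m}$ points of the cell of $v$ share the value $v_q$.

By Lemmas 2 and 4, $y(D'_v)=y+o(1)$ and $D'_v(E)\le\tau-\epsilon$ for large $m$. Lemma 3 applies to $D'_v$. Together with $y^{[q]}\le\lambda$, it gives
$$\nu_v(E_k)\ge5\sigma-o(1)\quad\text{for every }k.$$
By (8), every $k$-class of $v$ in its cell has at least $2^{4\sigma m}$ points. Each cell $X$ thus has $|\pi_k(S\cap X)|\le2^{-4\sigma m}|X|$. By (2), all but a negligible part of $S$ lies in the cores.

**Step 3: A core determines the weights.** Let $B$ be the core of a cell $X$. For each $J$, at most $|X|/m$ points $v\in B$ have $|B_J(v)|<|X_J(v)|/m$, as one sees by summing over the $J$-fibers of $X$. Combine this with (8). Outside a negligible set, every point $v$ of a core satisfies $\|\hat D_v-D_v^\lambda\|_\infty\le2\gamma$, where
$$D_v^\lambda(J)=\lambda(J)-\nu_v(J)=\min_{I\subseteq J}\big[D_v(I)+\lambda(J\setminus I)\big].$$
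This formula shows that $P(D_v^\lambda)=P(D_v)\cap\{y\le\lambda\}$.

Let $R$ be the open cube $\{y:\|y-a\|_\infty<\beta\}$, outside which $\theta_a$ vanishes. Every point of $P(D_v)\cap R$ satisfies $y\le\lambda$. The two polytopes therefore coincide inside $R$.

If the minimizer of $\Phi$ on either polytope lies in $R$, it is a local minimizer on the other, and hence the global one. If neither minimizer lies in $R$, then $\theta_a$ vanishes at both. In all cases $\theta_a(y(D_v^\lambda))=\theta_a(y(D_v))$. Lemma 2 now gives
$$\theta_a(y(\hat D_v))=\theta_a(y(D_v))+O(\sqrt\gamma).\tag{9}$$

**Step 4: Summation.** Use the weights $\omega$ on the nonempty cores, and extend them by zero to the rest of $C$. Outside a negligible set,
$$\omega(v)=\theta_a(y(D_v))+O(\sqrt\gamma).$$
If $\theta_a(y(D_v))>0$, this follows from Step 2 and (9). If $\theta_a(y(D_v))=0$, then either $\omega(v)=0$ or (9) applies.

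The nonempty cores are thick and disjoint. By the choice of $h$,
$$\Big|\sum_{v\in C}\theta_a(y(D_v))H(v)\Big|\le\sum_B\frac{|B|}m+O(\sqrt\gamma)|C|=O(\sqrt\gamma)|C|.$$
Finally, sum over $a\in G$. Since $y(D_v)\in[0,1]^E$, the weights $\theta_a(y(D_v))$ sum to 1. This proves the proposition. ∎

## VI. Lower Bound for Nearly Linear Protocols

We use the following case of the delivery converse [6, Theorem 1]; see also [5, Lemma 1]. Suppose that each server multicasts a function of its own bits, and that every server then recovers the bits it demands without error. If $b$ bits are each demanded by exactly one server and stored at exactly $j$ others, then at least $b/j$ bits are sent.

*Proof of Theorem 2.* Apply Lemma 1 with $\sigma=\epsilon/(8QK)$. For each thick cell, use the pairs $(q,\omega\equiv1)$ for which $v\mapsto v_q$ is injective on that cell. Fix $h$ satisfying the conclusion. Fix the random string and append the outputs to the transcript.

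Let $C$ be the nonempty input set of a transcript. Let $W_C\supseteq C$ be the affine subspace defined by the linear bits of this transcript, and let $W_0$ be its direction space. Put
$$W_k=\{v\in W_0:\pi_k(v)=0\},\qquad n_{qk}=\dim\{v_q:v\in W_k\}.$$

We claim that some key $q$ has $n_{qk}>\epsilon m/(2Q)$ for all $k$. Otherwise, choose for each $q$ a server $k(q)$ with $n_{q,k(q)}\le\epsilon m/(2Q)$. Choose $n_{q,k(q)}$ coordinates that determine the elements of $\{v_q:v\in W_{k(q)}\}$.

Consider the fixed scheme that sends all these coordinates, together with the linear functions used in the transcript. Two inputs with the same messages and the same view at Server $k(q)$ have the same $v_q$. The scheme therefore delivers Key $q$ to Server $k(q)$ for every $q$. It uses at most
$$\Big(\frac{Q(1-r)}{rK}-\frac\epsilon2\Big)m$$
bits. However, at least $Q(1-r-o(1))m$ bits are demanded, and each is stored at $rK$ servers. This contradicts the delivery converse and proves the claim.

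Fix such a key $q$ and put $\ell=\lfloor\epsilon m/(2QK)\rfloor$. Choose $\ell$ vectors from each $W_k$ in turn, keeping their Key $q$ components linearly independent. This is possible because $n_{qk}>K\ell$. Partition $W_C$ into cosets $U$ of the span of these $K\ell$ vectors.

On each coset, $v\mapsto v_q$ is injective and $|\pi_k(U)|\le2^{-\ell}|U|$ for every $k$. By (2), the core of $U\cap C$ omits at most $Kd\,2^{-\ell}|U|$ points of $U\cap C$. Applying Lemma 1 to the cores gives
$$\Big|\sum_{v\in C}H(v)\Big|\le\frac{|C|}m+Kd\,2^{-\ell}|W_C|\le\frac{|C|}m+2K\,2^{-2\sigma m}|W_C|.\tag{10}$$

For a given $v$, a transcript with $v\in W_C$ is determined by its nonlinear bits, since $v$ dictates the linear ones. Hence $\sum_C|W_C|\le2^{o(m)}|\mathcal V|$. Substituting (10) into (1) completes the proof. ∎

## VII. Conclusion

For almost all one-bit Reduce functions, we determined the asymptotic communication load of computing a MapReduce job when $rQ$ is an integer and $K\ge Q+\lceil1/r\rceil$. In this range, interaction, randomness and knowledge of the Reduce functions give no first-order improvement over coded delivery.

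Three questions remain open. For $K=Q$, a factor $1+\frac1{rK}$ separates our general converse from Coded MapReduce. For $Q\gg K$, our matching converse covers only nearly linear protocols; the general bound never exceeds $(1/r-1)N$, because it holds for any number of servers. Finally, our Reduce functions are random, and we know of no explicit family that attains the bound.
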